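# Lower Bounds for Characterizations of Class Preserving Monotonic and Dual Monotonic Language Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study class preserving learning of indexed families from positive data. Finite, strong-monotonic and weak-monotonic learning are characterized by conditions on languages and finite subsets of them, called tell-tales. The known characterizations of monotonic and of dual monotonic learning also use a computable relation between hypotheses. We prove that neither type is characterized by any condition on the set of pairs (tell-tale, language) that is invariant under renaming of strings. No definability assumption is made, and any fixed number of tell-tales per hypothesis may be allowed.

More precisely, in such a characterization a tell-tale of $n$ strings must carry $n\log_2 n-O(n)$ bits of additional structure, for infinitely many $n$. For monotonic learning, $n\log_2 n+O(n)$ bits suffice. For either type with at most $m\ge2$ mind changes, the least number of sets per hypothesis lies between $\lceil\log_2 m\rceil$ and $\lceil\log_2(m+1)\rceil$, if a tag of bounded size is allowed. For learners obeying both constraints, two sets always suffice. Our counterexamples consist of finite languages, and we show that families of infinite languages cannot serve this purpose.

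# 1. Introduction

Inductive inference studies algorithms that find a rule from a growing supply of examples. In the model of Gold (1967), a learner reads the strings of an unknown language and has to converge to a description of it. Angluin (1980) characterized the indexed families that can be learned in this way. Every language needs an effectively enumerable finite subset, its tell-tale, which is contained in no smaller language of the family. Her theorem separates learnability into an effective part, the production of finite sets, and a structural part, a condition on how these sets lie in the languages.

Jantke (1991) and Wiehagen (1991) introduced monotonicity requirements, and Kapur (1992) introduced their duals. A monotonic learner never withdraws a string that it has correctly included. A dual monotonic learner never adds a string that it has correctly excluded.

Zeugmann, Lange and Kapur (1992), henceforth ZLK, characterized these types for class preserving learners, whose guesses all describe languages of the family. Their Theorems 1–3 treat weak-monotonic, strong-monotonic and finite learning, and have the shape of Angluin's theorem. Their Theorems 4–6 treat monotonic learning, dual monotonic learning and the combination of the two. These three theorems also postulate a computable relation $\prec$ on the hypotheses. ZLK ask whether their Theorem 4 can be substantially simplified, and they propose to approach the question through learners that ignore the order of the data.

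The closest later result is due to Lange and Zeugmann (1996), who proved that ignoring the order does restrict monotonic learning. Doskoč and Kötzing (2020) obtained such separations for classes of r.e. languages. These results close one route to a simpler characterization, but they leave other tell-tale conditions possible. Lower bounds on other aspects of characterizations are also known. Beros (2014) determined the arithmetical complexity of several learning types, and Li et al. (2026) studied the size of witnesses for language generation. We know of no earlier result that excludes all tell-tale conditions for monotonic learning.

We prove such a result. A condition may be any property of the set of pairs (tell-tale, language) that does not depend on the names of the strings. A tell-tale may carry a finite structure, such as a division into several sets. Let $d(n)$ count the admissible structures on $n$ given strings. For class preserving learning from text we obtain the following.

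1. If $d(n)=o((n-2)!)$, then no condition characterizes monotonic or dual monotonic learning. For ordinary tell-tales, three mind changes already cause the failure.
2. Monotonic learning has a characterization with $d(n)\le 2^n n!$.
3. With at most $m\ge2$ mind changes, either type needs at least $\lceil\log_2m\rceil$ sets per hypothesis, and $\lceil\log_2(m+1)\rceil$ sets with a bounded tag suffice.
4. The combination of both constraints has a characterization with two sets per hypothesis.

Thus a fixed number of tell-tales can replace $\prec$ in ZLK's Theorem 6, but not in their Theorems 4 and 5. The method also gives a counterexample to the characterization of rearrangement-independent monotonic learning that ZLK state without proof, under their convention that a learner may stay silent on any input.

Section 2 contains the definitions. The theorems are proved in Section 3. Section 4 discusses their scope and lists open problems, and Section 5 contains the references.

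# 2. Preliminaries

Let $N=\{0,1,2,\dots\}$, and let $\subset$ denote proper inclusion. Languages are subsets of $\Sigma^*$ for a fixed finite alphabet $\Sigma$. Finite objects are coded as strings when needed. A *text* for $L$ is an infinite sequence with range $L$. The *content* of a finite sequence is the set of its entries.

An *indexed family* is a sequence of non-empty languages with uniformly decidable membership. We often identify it with its range. A *hypothesis space* for $\mathcal L$ is an indexed family $(H_j)_{j\in N}$ with the same range as $\mathcal L$. Hence all learning in this paper is class preserving.

An *inductive inference machine* (IIM) is an algorithm that, given a finite sequence of strings, outputs a number or stays silent. It *learns* $\mathcal L$ with respect to $(H_j)$ if, on every text for every $L\in\mathcal L$, it outputs one fixed $j$ with $H_j=L$ on almost all initial segments. A *mind change* is an output that differs from the preceding output.

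**Definition 1. (Jantke, 1991; Wiehagen, 1991; Kapur, 1992)** *An IIM learning $\mathcal L$ is* monotonic, *respectively* dual monotonic, *if*
$$H_j\cap L\subseteq H_k,\qquad\text{respectively}\qquad H_k\subseteq H_j\cup L,$$
*whenever it outputs $j$ and later $k$ on a text for $L\in\mathcal L$.*

It suffices to check successive outputs. Both inclusions hold if $H_k=L$.

We write $MON$ and $MON^d$ for the resulting collections of indexed families, and $MON^{\&}$ if one IIM has to meet both demands. The subscript $m$ restricts the IIM to at most $m$ mind changes on every text for a language of the family (cf. Lange and Zeugmann (1995)). We omit the suffix $TXT$ used by ZLK.

Next we say what a tell-tale may carry.

**Definition 2.** *A* format *$\mathcal F$ is an isomorphism-closed class of finite structures for a finite set of relation symbols. Nullary symbols are allowed and are called* tags. *A member $\mu$ of $\mathcal F$ is called a* mark, *and its universe is denoted by $T(\mu)$. Let $d(n)$ be the number of marks with universe $\{1,\dots,n\}$.*

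The *plain* format has no relation symbols, so its marks are finite sets and $d(n)=1$. A *format with $w$ sets*, where $w\geq1$, has $w$ unary relations whose union is the universe, and finitely many tags. Here $d(n)=O((2^w-1)^n)$.

**Definition 3.** *An $\mathcal F$-*system *is a set $\mathcal S$ of pairs $(\mu,H)$, where $H$ is a non-empty language and $\mu$ is a mark with $T(\mu)\subseteq H$. It is a system* for *$\mathcal L$ if its languages are exactly those of $\mathcal L$. It is* effective *if $\mathcal S=\{(\mu_j,H_j)\mid j\in N\}$, where $(H_j)$ is an indexed family and the finite object $\mu_j$ is computable from $j$. A* copy *of $\mathcal S$ is its image under an arbitrary permutation of $\Sigma^*$.*

**Definition 4.** *An $\mathcal F$-*condition *is any class of $\mathcal F$-systems that is closed under copies. It* characterizes *a learning type if an indexed family belongs to that type exactly when some effective system for it satisfies the condition.*

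ZLK's Theorems 1–3 are characterizations by plain conditions. For all pairs $(T,H)$ and all languages $L\supseteq T$ of the system, they demand $L\not\subset H$, $H\subseteq L$ and $H=L$, respectively.

A condition sees a set of pairs and not its numbering. Otherwise it could simply assert that a suitable relation $\prec$ on the numbers exists. There is no restriction on its logical complexity.

# 3. Lower Bounds and Characterization Theorems

Our counterexamples are disjoint unions of finite blocks, each of which grows at most twice. After the first growth, a learner has to settle one bit for each of many orders in which the data may have arrived. A wrong bit leads to a violation of monotonicity after the second growth.

In the original family, the right bits can be read from the name of the block. In a copy these names are lost, so the marks would have to supply the bits. We show that they have too little room to do so.

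## 3.1. The Construction of Growing Families

A block is in one of the states $1,2,3,4$. It may move along the *edges* $(1,2)$, $(2,3)$ and $(2,4)$. The first lemma provides a schedule of moves that no algorithm can anticipate. Its proof is a routine priority argument in the tradition of Friedberg's (1958) splitting theorem.

**Lemma 1.** *There is a computable function $q:N^2\to\{1,2,3,4\}$ such that $q(x,0)=1$ and $q(x,t)$ changes, as $t$ grows, only along edges, and such that the following holds. Let $r(x)=\lim_t q(x,t)$ and $Q_r=\{x\mid r(x)=r\}$. Then:*

*(1) $Q_1$ is infinite.*

*(2) If $(r,r')$ is an edge, $W$ is r.e. and $W\cap Q_r$ is infinite, then $W\cap Q_{r'}$ is infinite.*

*Proof.* A *requirement* is a triple $(W,r,r')$, where $W$ is an r.e. set given by an index and $(r,r')$ is an edge, or it is the triple $(N,1,1)$. List the requirements effectively, each infinitely often. Earlier entries of the list are called stronger. At any time, an entry may hold one number.

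An entry $(W,r,r')$ *needs attention* at step $t$ if it holds no number and there is an $x\le t$ such that $x$ has appeared in $W$ by step $t$, $q(x,t)=r$, and no stronger entry holds $x$. In $N$, the number $x$ appears at step $x$.

At step $t$, the strongest of the first $t$ entries that needs attention acts, if there is one. It takes the least such $x$, removing it from any weaker entry, and sets $q(x,t+1)=r'$. All other states remain unchanged.

An entry loses its number only when a stronger entry acts. By induction, every entry acts finitely often. Consider an entry after all stronger ones have stopped acting. They hold a fixed finite set of numbers.

If the entry is $(W,r,r')$ with $W\cap Q_r$ infinite, then some suitable $x$ is available at all large steps. If the entry is $(N,1,1)$, then $x=t$ is available at step $t$. In both cases the entry eventually holds a number forever, and this number lies in $W\cap Q_{r'}$, respectively in $Q_1$. Different entries hold different numbers, which gives (1) and (2).

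q.e.d.

Let $V_1\subseteq V_2\subseteq V_3=V_4$ be finite sets of *symbols*. For $v\in V_{r(x)}$, let $\iota_x(v)$ be the string coding $(x,v,t)$, where $t$ is least with $v\in V_{q(x,t)}$. The function $(x,v)\mapsto\iota_x(v)$ is injective and partial computable. Its range is decidable, and $x$ and $v$ can be read from its value. For $C\subseteq V_3$ put
$$\iota_x(C)=\{\iota_x(v)\mid v\in C\cap V_{r(x)}\}.$$
These sets are uniformly decidable. We call $\iota_x(V_3)$ the *block* $x$. Adding a label $f$ to the codes gives versions $\iota^f_x$ on disjoint sets of strings. We use finitely many labels and leave infinitely many strings unused.

A *pattern over $V_r$* is a set of pairs $(\mu,A)$ with $T(\mu)\subseteq A\subseteq V_r$ and $A\ne\emptyset$. There are finitely many such patterns. Let $(r,r')$ be an edge, and let $\alpha,\beta$ be patterns over $V_r,V_{r'}$. We write $\alpha\le\beta$ if every $(\mu,A)\in\alpha$ has a *successor* in $\beta$, that is, a pair $(\mu,B)\in\beta$ with $B\cap V_r=A$.

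**Lemma 2.** *Let $\alpha_1,\dots,\alpha_4$ be non-empty patterns over $V_1,\dots,V_4$ with $\alpha_r\le\alpha_{r'}$ for all edges. Then $\bigcup_x\iota_x(\alpha_{r(x)})$ is an effective system.*

*Proof.* Fix one successor for each pair and each edge leaving its state. Create an index for every $x$, every $t$ and every $(\mu,A)\in\alpha_{q(x,t)}$. For $s\ge t$, let $(\mu,A_s)$ be the pair obtained by following successors as the state of $x$ changes up to step $s$. Let $A_\infty$ be the final value of $A_s$.

The index describes the pair $(\iota_x(\mu),\iota_x(A_\infty))$. Its mark is computable. A string $\iota_x(v)$ coding $(x,v,t')$ belongs to its language exactly if $v\in A_{\max(t,t')}$, which is decidable. The pairs described in this way are exactly those of the system.

q.e.d.

Conversely, every effective system on blocks contains such patterns infinitely often.

**Lemma 3.** *Let $\mathcal S$ be an effective system in which every language is contained in one block or is disjoint from all blocks. Let $\mathcal S_x$ be the pattern over $V_{r(x)}$ such that $\iota_x(\mathcal S_x)$ consists of the pairs in block $x$. Then there are patterns $\alpha_1\le\alpha_2\le\alpha_3$ such that, for $r=1,2,3$, we have $\mathcal S_x=\alpha_r$ for infinitely many $x\in Q_r$.*

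*Proof.* Since $Q_1$ is infinite, some pattern $\alpha_1$ occurs for infinitely many $x\in Q_1$.

Suppose that $\alpha_r$ has been chosen, where $r\le2$. Let $W$ consist of all $x$ that are in state $r$ at some time and satisfy the following: for each $(\mu,A)\in\alpha_r$ there is a $j$ with
$$\mu_j=\iota_x(\mu)\quad\text{and}\quad H_j\cap\iota_x(V_r)=\iota_x(A).$$
The set $W$ is r.e. and $W\cap Q_r$ is infinite. By Lemma 1, $W\cap Q_{r+1}$ is infinite. Since $A\ne\emptyset$, the displayed $H_j$ lies in block $x$. Hence $\alpha_r\le\mathcal S_x$ for all $x\in W\cap Q_{r+1}$. Choose as $\alpha_{r+1}$ a pattern that occurs for infinitely many of these $x$.

q.e.d.

## 3.2. The Lower Bound for Monotonic and Dual Monotonic Inference

For a format $\mathcal F$ let
$$R(n)=\sum_{k=0}^n\binom nk2^{n-k}d(k).$$
This is the number of pairs $(\mu,A)$ with $T(\mu)\subseteq A\subseteq\{1,\dots,n\}$.

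The next theorem produces two effective systems that are copies of each other, although only one of them describes a learnable family. Comparing computable copies of one structure is a familiar method in computable structure theory (cf. Ash and Knight (2000)).

**Theorem 1.** *Let $\mathcal F$ be a format. Let $m\ge2$, $b\ge1$ and $n=(m+1)b$ satisfy*
$$\frac{n!}{(b!)^{m+1}}>R(n+2).$$
*Then there is an indexed family $\mathcal L\in MON_m$ of finite languages such that every effective $\mathcal F$-system for $\mathcal L$ has an effective copy whose family is not in $MON$. The same holds with $MON^d_m$ and $MON^d$ in place of $MON_m$ and $MON$.*

*Proof.* Let $X$ be a set of $n$ symbols. A *history* of length $i$, where $1\le i\le m$, is a sequence $g=(D_1,\dots,D_i)$ with $D_1\subset\dots\subset D_i\subset X$ and $|D_k|=kb$. Put $D(g)=D_i$. Histories of length $m$ are called *full*. There are $n!/(b!)^{m+1}$ full histories.

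We write $g\sqsubseteq h$ if $g$ is a prefix of $h$, possibly $h$ itself. We write $h|i$ for the prefix of length $i$, and $h^-$ for $h$ without its last entry.

Take new symbols $y_0,y_1$, a symbol $p_g$ for each history $g$ that is not full, and a symbol $z_h$ for each history $h$ of length at least two. Let $Z$ be the set of all $z_h$. Put $V_1=X$ and $V_2=X\cup\{y_0,y_1\}$, and let $V_3=V_4$ contain all symbols.

Let $f$ be a function from the full histories to $\{0,1\}$. The collection $\mathcal C_f$ consists of the sets
$$B_g=D(g)\cup\{p_g\}\cup\{z_h\mid h^-\sqsubseteq g\}$$
for $g$ not full, and the sets
$$K^f_{D,c}=D\cup\{y_c\}\cup\bigl(Z\setminus\{z_h\mid h\text{ full},\ D(h)=D,\ f(h)\ne c\}\bigr)$$
for $D\subset X$ with $|D|=mb$ and $c\in\{0,1\}$.

For fixed $f$, put $C_g=B_g$ if $g$ is not full, and $C_g=K^f_{D(g),f(g)}$ if $g$ is full. Then
$$C_g\setminus\{p_g\}\subseteq C_h\qquad\text{whenever }g=h^-.\tag{$\dagger$}$$
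This is immediate if $h$ is not full. If $h$ is full, then $h$ is the only full history $h'$ with $z_{h'}\in B_g$ and $D(h')=D(h)$, and $C_h$ contains $z_h$.

We treat both assertions together. In the monotonic case let $C^*=C$. In the dual case let
$$C^*=(C\cap X)\cup\bigl(V_3\setminus(X\cup C)\bigr),$$
so that membership is reversed outside $X$. In both cases the following statements hold.

(a) If $A,C\in\mathcal C_f$ and $A^*\subseteq C^*$, then $A=C$.

(b) The set $B_g^*\cap V_2$ depends only on $D(g)$. The set $(K^f_{D,c})^*\cap V_2$ does not depend on $f$, and it is contained in $C^*$ for no other $C\in\mathcal C_f$.

For (b), note that only $K^f_{D,0}$ and $K^f_{D,1}$ contain $D$. Each of their starred versions contains exactly one of $y_0,y_1$, and they contain different ones.

In the monotonic case, (a) follows from (b) and the fact that $p_g$ belongs to $B_g$ only. In the dual case, $A^*\subseteq C^*$ means $A\cap X\subseteq C\cap X$ and $C\setminus X\subseteq A$. If $C=B_g$, then $p_g\in A$, so $A=C$. If $C=K^f_{D,c}$, then $y_c\in A$. Thus $A=K^f_{D',c}$ with $D'\subseteq D$, and again $A=C$.

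Let $\mathcal L$ consist of the languages $\iota^f_x(C^*)$ for all $f$, all $x\in N$ and all $C\in\mathcal C_f$. We index it by the triples $(f,x,C)$.

*Claim* 1. $\mathcal L\in MON_m$, respectively $\mathcal L\in MON^d_m$.

The IIM reads $f$ and $x$ from the first string. Let $E$ be the set of symbols whose strings it has seen. It works as follows.

> (A) If exactly one $C\in\mathcal C_f$ satisfies $E\subseteq C^*$, output $(f,x,C)$.
>
> (B) Otherwise let $i=\lfloor|E\cap X|/b\rfloor$. If $i=0$, stay silent. If $i>0$, output $(f,x,C_g)$, where $g=(D_1,\dots,D_i)$ and $D_k$ consists of the first $kb$ different symbols of $X$ in the input.

Consider a text for $\iota^f_x(C^*)$. Once (A) applies, it gives the same correct output forever. Rule (B) gives at most $m$ different outputs, one after the other. Hence there are at most $m$ mind changes.

Suppose that (A) never applies. By (a) and (b), either $r(x)=1$, or $r(x)=2$ and $C$ is one of the sets $B_{g'}$. The last output of (B) satisfies $D(g)=C\cap X$. It is therefore correct in the first case, and by (b) it is also correct in the second.

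It remains to check a change from $C_g$ to $C_h$ under (B), where $g=h^-$. The target $C$ contains $D(h)$. Thus $C\ne B_g$ and $p_g\notin C$. By $(\dagger)$ we obtain $C_g\cap C\subseteq C_h$, which settles the monotonic case. In the dual case, taking complements gives $C_h^*\subseteq C_g^*\cup C^*$ outside $X$. Inside $X$ this inclusion holds because $D(h)\subseteq C^*$. This proves Claim 1.

Now let $\mathcal S$ be any effective $\mathcal F$-system for $\mathcal L$. For each $f$, apply Lemma 3 to the blocks with label $f$. This gives patterns $\alpha_1^f\le\alpha_2^f\le\alpha_3^f$. The sets occurring in $\alpha_r^f$ are exactly the sets $C^*\cap V_r$ with $C\in\mathcal C_f$.

There are at most $2^{R(n+2)}$ patterns over $V_2$. By assumption, the number of functions $f$ is larger. Hence we can fix $f\ne f'$ with $\alpha_2^f=\alpha_2^{f'}$. Apply Lemma 2 to
$$\alpha_1=\alpha_1^f,\qquad\alpha_2=\alpha_2^f,\qquad\alpha_3=\alpha_3^f,\qquad\alpha_4=\alpha_3^{f'},$$
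using a new label, whose maps we denote simply by $\iota_x$. Let $\mathcal S'$ be the union of $\mathcal S$ and the resulting system. Then $\mathcal S'$ is effective.

*Claim* 2. $\mathcal S'$ is a copy of $\mathcal S$.

The *kind* of a block consists of its set $V_{r(x)}$ of symbols and its pattern. Each kind that occurs among the new blocks already occurs infinitely often in $\mathcal S$. So there is a bijection from the blocks of $\mathcal S$ to the blocks of $\mathcal S'$ that preserves kinds.

Map each string of a block to the string with the same symbol in the corresponding block. On both sides, infinitely many strings lie outside all blocks. The map therefore extends to a permutation of $\Sigma^*$, and this permutation carries $\mathcal S$ to $\mathcal S'$.

*Claim* 3. The family of $\mathcal S'$ is not in $MON$, respectively not in $MON^d$.

Suppose that $M$ learns this family under the constraint in question, with respect to some hypothesis space $(H_j)$. Choose a full history $h=(D_1,\dots,D_m)$ with $f(h)\ne f'(h)$, and put $D=D_m$.

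For each new block $x$ we run an experiment with $m$ phases. In phase $i$, extend the input of $M$ by repeating the strings of $\iota_x(D_i)$ cyclically. The phase ends when $M$ outputs, during this phase, a number $j_i$ with
$$H_{j_i}\cap\iota_x(X)=\iota_x(D_i).$$
Since $M$ is class preserving, $H_{j_i}$ is then a language of block $x$.

If $x\in Q_1$, then every $\iota_x(D_i)$ belongs to the family, so every phase ends. The set of $x$ for which the experiment ends is r.e. By Lemma 1, it contains infinitely many $x\in Q_2$. For each of these there is a $c\in\{0,1\}$ with
$$H_{j_m}\cap\iota_x(V_2)=\iota_x\bigl((K^f_{D,c})^*\cap V_2\bigr).\tag{$\ddagger$}$$
Fix a $c$ that occurs for infinitely many of them. Let $W$ be the set of all $x$ such that the experiment ends, $x$ reaches state $2$, and $(\ddagger)$ holds. This set is r.e. By Lemma 1, it meets both $Q_3$ and $Q_4$.

One of the functions $f,f'$ differs from $c$ at $h$. Call it $\varphi$. Choose $x\in W\cap Q_3$ if $\varphi=f$, and $x\in W\cap Q_4$ if $\varphi=f'$. Then $H_{j_i}=\iota_x(A_i^*)$ for some $A_i\in\mathcal C_\varphi$ with $A_i\cap X=D_i$. By $(\ddagger)$ and (b), we have $A_m=K^\varphi_{D,c}$.

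Let $K=K^\varphi_{D,\varphi(h)}$. The input of the experiment is an initial segment of a text for $\iota_x(K^*)$. In the monotonic case and in the dual case alike, the constraint on $M$ gives
$$A_i\cap K\cap Z\subseteq A_{i+1}\qquad(1\le i<m).$$
Moreover, $K$ contains $z_{h|i}$ for $2\le i\le m$.

We show by induction that $A_i=B_{h|i}$ for all $i<m$. For $i=1$, this is the only member of $\mathcal C_\varphi$ whose intersection with $X$ is $D_1$. If $A_i=B_{h|i}$, then $z_{h|(i+1)}\in A_i\cap K$, and hence $z_{h|(i+1)}\in A_{i+1}$. For $i+1<m$ this forces $A_{i+1}=B_g$ with $h|i\sqsubseteq g$ and $D(g)=D_{i+1}$. Thus $g=h|(i+1)$.

For $i=m-1$, the same step gives $z_h\in A_m=K^\varphi_{D,c}$. This contradicts $\varphi(h)\ne c$.

q.e.d.

**Corollary 1.** *Let $\mathcal F$ be a format.*

*(1) If $d(n)=o((n-2)!)$, then no $\mathcal F$-condition characterizes $MON$ or $MON^d$. In particular, this applies to every format with a fixed number of sets.*

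*(2) If $m\ge2$ and $d(n)=O(\rho^n)$ for some $0<\rho<m-1$, then no $\mathcal F$-condition characterizes a type that contains $MON_m$ and is contained in $MON$. The same holds for $MON^d_m$ and $MON^d$.*

*Proof.* Suppose that the inequality of Theorem 1 holds for $m$ and $b$, and that a condition characterizes a type between $MON_m$ and $MON$. The condition holds for some effective system for $\mathcal L$. It then holds for the effective copy as well, which contradicts Theorem 1. The dual case is the same. So it suffices to satisfy the inequality.

For (1), write $d(k)=\varepsilon_k\,k!/(k+1)^2$, where $\varepsilon_k\to0$. Since $(n+1)/(n-i+1)\le i+1$ for $0\le i\le n$, we have
$$\frac{(n+1)^2R(n)}{n!}\le\sum_{i=0}^n\frac{2^i(i+1)^2}{i!}\,\varepsilon_{n-i}.$$
The right side tends to $0$ by dominated convergence. Thus $R(n+2)=o(n!)$. Take $b=1$ and $m$ large.

For (2), we have $R(n+2)=O((\rho+2)^n)$. The number $n!/(b!)^{m+1}$ is the largest of at most $(n+1)^{m+1}$ multinomial coefficients whose sum is $(m+1)^n$. Since $\rho+2<m+1$, the inequality holds for large $b$.

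q.e.d.

Angluin's tell-tales need only be enumerable, whereas those of ZLK are computed completely. Theorem 1 and Corollary 1 also hold if, in Definition 3, the finite universe and the relations of $\mu_j$ are merely uniformly enumerable. To see this, allow a successor of $(\mu,A)$ to carry any mark whose universe and relations include those of $\mu$. In Lemma 2, an index then enumerates the growing marks that it follows. In Lemma 3, the test $\mu_j=\iota_x(\mu)$ becomes the r.e. test $\mu_j\supseteq\iota_x(\mu)$. The other arguments are unchanged.

## 3.3. The Characterization of Monotonic Inference by Chains

We now show that the bound for $MON$ has the right order of magnitude. The argument adapts the proof of ZLK's Theorem 4. We let finite sets name the earlier guesses, so that $\prec$ can be read from the marks.

A *chain* is a finite non-empty sequence $u=(T_1,\dots,T_i)$ of finite non-empty sets with $T_1\subseteq\dots\subseteq T_i$. Put $T(u)=T_i$. A chain is *strict* if all inclusions are proper. A strict chain is the same thing as a total preorder on $T(u)$. So strict chains form a format with $d(n)\le2^n n!$.

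A system is *functional* if each chain $u$ occurring in it occurs with only one language $H(u)$. Its *nodes* are these chains and the empty sequence $\lambda$, for which $T(\lambda)=H(\lambda)=\emptyset$. A *child* of a node $u$ is a node obtained by appending one set to $u$.

An IIM $M$ learning $\mathcal L$ yields a functional system as follows. Let $\sigma_\lambda$ be the empty sequence. Suppose that $u$ and $\sigma_u$ have been generated. For each finite non-empty $T\supseteq T(u)$, search for a proper extension $\sigma$ of $\sigma_u$ such that:

- $\sigma$ has content $T$;
- $M$ outputs on $\sigma$ a number $j$ with $T\subseteq H_j$;
- $j\ne M(\sigma_u)$, unless $u=\lambda$.

The first $\sigma$ found generates the child $v=(u,T)$, with $\sigma_v=\sigma$ and $H(v)=H_j$. Dovetailing these searches gives an effective functional system, which we call the *tree of $M$*.

**Theorem 2.** *An indexed family $\mathcal L$ is in $MON$ if and only if it has an effective functional system of strict chains such that the following holds for all $L\in\mathcal L$ and all nodes $u$ with $T(u)\subseteq L$.*

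*(1) $L\not\subset H(u)$.*

*(2) If $H(u)\ne L$ and $A\subseteq L$ is finite, then $u$ has a child $v$ with $A\subseteq T(v)\subseteq L$.*

*(3) If $v$ is a child of $u$ and $T(v)\subseteq L$, then $H(u)\cap L\subseteq H(v)$.*

*(4) There is no infinite sequence $u_0,u_1,\dots$ of nodes, each a child of the preceding one, with $\bigcup_iT(u_i)=L$.*

*Proof.* Necessity: Let $M$ learn $\mathcal L$ monotonically. Build its tree, but at a node $u$ use only sets $T\not\subseteq H(u)$. All chains are then strict.

Suppose that $T(u)\subseteq L\subset H(u)$. Extend $\sigma_u$ inside $L$ until $M$ guesses $L$. The resulting sequence also begins a text for $H(u)\in\mathcal L$, and on that text $M$ violates monotonicity. This proves (1).

For (2), property (1) provides a string $s\in L\setminus H(u)$. Extend $\sigma_u$ inside $L$ until it contains $A\cup\{s\}$ and $M$ guesses $L$. The search for the content of this extension succeeds and gives the required child.

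Property (3) is the monotonicity of $M$. A sequence as in (4) would give a text for $L$ on which $M$ changes its mind infinitely often.

Finally, every $L\in\mathcal L$ occurs in the system. Otherwise, applying (2) repeatedly, with sets $A$ that exhaust $L$, would contradict (4).

Sufficiency: The IIM keeps a node $u$, initially $\lambda$, and the set $A$ of data it had seen on reaching $u$. While the data lie in $H(u)$, it repeats its index for $u$. Otherwise it stays silent and, while reading further data, searches for a child $v$ such that $A\subseteq T(v)$ and all of $T(v)$ has appeared. It then moves to $v$ and outputs an index for it.

On a text for $L$, every search succeeds by (2). Infinitely many moves would make the sets $A$ exhaust $L$, contrary to (4). The last node satisfies $L\subseteq H(u)$, so $H(u)=L$ by (1). Monotonicity follows from (3).

q.e.d.

Thus $\log_2d(n)\le n\log_2n+O(n)$ is achievable for $MON$. By Corollary 1, every characterization has $\log_2d(n)\ge n\log_2n-O(n)$ for infinitely many $n$.

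## 3.4. The Characterization of Inference with Bounded Mind Changes

With a bound on the mind changes, short chains suffice for both constraints. Besides chains of length at most $m$, we allow marks that consist of one finite set with the tag *final*.

**Theorem 3.** *Let $m\ge1$. An indexed family $\mathcal L$ is in $MON_m$, respectively $MON^d_m$, if and only if it has an effective functional system in this format such that the following holds for all $L\in\mathcal L$ and all nodes $u$ with $T(u)\subseteq L$.*

*(1) If $(T,H)$ is a final pair and $T\subseteq L$, then $H=L$.*

*(2) If $H(u)\ne L$, then $L$ occurs in a final pair or $u$ has a child $v$ with $T(v)\subseteq L$.*

*(3) If $v$ is a child of $u$ and $T(v)\subseteq L$, then $H(u)\cap L\subseteq H(v)$, respectively $H(v)\subseteq H(u)\cup L$. Here $u\ne\lambda$.*

*Proof.* Necessity: Take the tree of a suitable IIM $M$. Since $\sigma_u$ begins a text for $H(u)$, no chain is longer than $m+1$.

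If $u$ has length $m+1$ and $T(u)\subseteq L$, then $M$ has no mind change left after $\sigma_u$. Hence $H(u)=L$. Replace each such chain by the final mark $T(u)$. This gives (1), and (3) is inherited from $M$.

If $H(u)\ne L$, then $M$ outputs a new and correct guess on some extension of $\sigma_u$ inside $L$. So $u$ has a child $v$ with $T(v)\subseteq L$ in the original tree. This proves (2). Repeating this step from $\lambda$ shows that every $L$ occurs in the system.

Sufficiency: The IIM starts at $\lambda$. At step $t$ it inspects the first $t$ pairs of the system. If it finds a final pair whose set has appeared in the data, it outputs the index of that pair forever. Otherwise it moves to a child $v$ of its current node, provided it finds one for which $T(v)$ has appeared. It outputs a fixed index for its current node, and stays silent at $\lambda$.

There are at most $m$ mind changes. If a final pair is ever found, it is correct by (1). If none is found, then $L$ occurs in no final pair, and the last node is correct by (2). The constraint follows from (1) and (3).

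q.e.d.

**Corollary 2.** *Let $m\ge2$, and consider either $MON_m$ or $MON^d_m$. Let $w$ be least such that this type is characterized by a condition in some format with $w$ sets. Then*
$$\lceil\log_2m\rceil\le w\le\lceil\log_2(m+1)\rceil.$$
*The two bounds agree unless $m$ is a power of two.*

*Proof.* If $2^w<m$, then Corollary 1(2) applies with $\rho=2^w-1$. This gives the lower bound.

For the upper bound, use tags to record whether a mark is final and how long its chain is. Assign to each string of a chain the least $k\in\{1,\dots,m\}$ such that it lies in $T_k$. Assign $1$ to the strings of a final mark. The binary digits of these numbers define $\lceil\log_2(m+1)\rceil$ sets whose union is the universe. Together with the tags, these sets determine the mark, so Theorem 3 applies.

q.e.d.

## 3.5. The Characterization of Combined Monotonic Inference

Imposing both constraints on one learner removes the need for long chains. The key observation comes from the proof of ZLK's Theorem 6: it is enough to compare every guess with the first one. We name that first guess by a finite set $F$. A system now consists of triples $(F,T,H)$ with $F\subseteq T\subseteq H$ and $T$ finite.

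**Theorem 4.** *An indexed family $\mathcal L$ is in $MON^{\&}$ if and only if it has an effective system of triples such that the following holds for all $L\in\mathcal L$.*

*(1) If $F$ is the first component of a triple and $F\subseteq L$, then some $(F,T,L)$ is a triple.*

*(2) If $(F,T,H)$ and $(F,T',H')$ are triples with $T\subseteq H'$ and $T'\subseteq L$, then $H\cap L\subseteq H'\subseteq H\cup L$.*

*Proof.* Necessity: Let $M$ obey both constraints. For each finite non-empty $F$, search for a sequence with content $F$ on which $M$ guesses a language containing $F$. If the search succeeds, let $\sigma_F$ be the first sequence found, and let $G_F$ be the language guessed.

Enumerate $(F,T,H)$ whenever $M$ guesses $H\supseteq T$ on an extension of $\sigma_F$ with content $T$. Since $M$ learns $\mathcal L$, property (1) holds and every language of $\mathcal L$ occurs.

Under the premises of (2), apply both constraints to the targets $H'$ and $L$. This gives
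$$G_F\cap H'\subseteq H\subseteq G_F\cup H',\qquad G_F\cap L\subseteq H'\subseteq G_F\cup L.$$
Consequently $H\cap L\subseteq(G_F\cap L)\cup H'=H'$ and $H'\subseteq(G_F\cap H')\cup L\subseteq H\cup L$.

Sufficiency: The IIM waits until it finds a first component $F$ that is contained in the data, and it keeps this $F$ forever. Whenever it has no guess containing the data, it searches for a triple $(F,T',H')$ such that $T'$ has appeared and $H'$ contains the data. It guesses $H'$ for as long as the data remain in $H'$.

Successive guesses satisfy the premises of (2), so both constraints hold. By (1) there is a triple $(F,T,L)$ for the target $L$, so every search succeeds. Once this $T$ has appeared, any guess $H'$ containing the data satisfies $H'=L$, by (2) with $H=L$. Hence the IIM converges correctly.

q.e.d.

## 3.6. The Case of Rearrangement-Independent Inference

An IIM is *set-driven* if its behavior depends only on the content of its input. It is *rearrangement-independent* if its behavior depends only on the content and the length.

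In their concluding section, ZLK state a plain characterization of rearrangement-independent monotonic learning. It includes the following demand on all pairs $(T,H)$ and $(T',H')$ and all languages $L\notin\{H,H'\}$ of the family:
$$T\subseteq H'\cap L\ \text{ and }\ T'\subseteq L\quad\Longrightarrow\quad H\cap L\subseteq H'.\tag{$*$}$$
This demand is not necessary when an IIM may stay silent after it has made a guess. ZLK's definitions permit this, and the rearrangement-independent IIM in the proof of their Theorem 2 does it.

**Theorem 5.** *There is an indexed family that a set-driven IIM, which may stay silent on any input, learns monotonically with at most one mind change, but for which no effective plain system satisfies $(*)$.*

*Proof.* Let $V_1=\{a_1\}$, $V_2=\{a_1,a_2,a_3\}$ and $V_3=\{a_1,a_2,a_3,a_4\}$. The family consists of the following languages:

- $J_x=\iota_x(\{a_1,a_2,a_3\})$ for all $x$;
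- $K_x=\iota_x(\{a_2,a_4\})$ for $x\notin Q_1$;
- $L_x=\iota_x(\{a_1,a_2,a_4\})$ for $x\in Q_3\cup Q_4$.

The three ranges of $x$ are r.e., so this is an indexed family.

The IIM looks at the set of symbols it has seen. It guesses $J_x$ on $\{a_1\}$ and on $\{a_1,a_2,a_3\}$. It guesses $K_x$ on $\{a_2\}$ and on $\{a_2,a_4\}$. It guesses $L_x$ on $\{a_1,a_2,a_4\}$, and otherwise it stays silent. In each case the strings seen show that the guessed language belongs to the family, and the IIM uses one fixed index for it.

This IIM learns the family with at most one mind change. That change leads to the correct language, so the IIM is monotonic.

Apply Lemma 3 to any effective plain system for the family. The pattern $\alpha_1$ contains a pair $(T',\{a_1\})$. Its only possible successor in $\alpha_2$, and then in $\alpha_3$, is $(T',\{a_1,a_2,a_3\})$. The pattern $\alpha_2$ also contains a pair $(T,\{a_2\})$, whose only possible successor is $(T,\{a_2,a_4\})$.

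Take a block $x\in Q_3$ with pattern $\alpha_3$, and put $H=K_x$, $H'=J_x$ and $L=L_x$. Since $T\subseteq\{a_2\}$ and $T'\subseteq\{a_1\}$, the premises of $(*)$ hold for the tell-tales $\iota_x(T)$ and $\iota_x(T')$. But $\iota_x(a_4)$ lies in $H\cap L$ and not in $H'$.

q.e.d.

# 4. Conclusions and Open Problems

In class preserving learning from text, the six types characterized by ZLK fall into three groups. Finite, strong-monotonic and weak-monotonic learning need one finite set per hypothesis. The combination of monotonicity and dual monotonicity needs at most two. Monotonic and dual monotonic learning have no characterization, in the sense of Definition 4, with any fixed number of sets.

Our counterexamples consist of finite languages. Since we admit arbitrary conditions, families of infinite languages would not do, because there the sizes of tell-tales can code a whole learner.

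**Proposition 1.** *Restricted to indexed families of infinite languages, each of $MON$ and $MON^d$ is characterized by a plain condition.*

*Proof.* Let $s_0,s_1,\dots$ list $\Sigma^*$ effectively and without repetition. Let $M$ be a learner of the required type for a family of infinite languages, with hypothesis space $(H_j)$. Form an effective system as follows. For each $j$, include one pair $(T,H_j)$ with $|T|=2j+2$. For each $s_i$ that occurs in the family, include two pairs whose tell-tales have size $2i+3$ and intersect exactly in $s_i$.

Let the condition consist of all copies of systems obtained in this way. Consider an effective copy under a permutation $\pi$. The even sizes let us compute an index for $\pi(H_j)$ from $j$. The odd sizes let us compute $\pi^{-1}$ on all strings of the copied family. We can therefore simulate $M$, and the copied family has the required type.

q.e.d.

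Thus Definition 4 admits even conditions that rest purely on coding, and Corollary 1 excludes these as well.

Several questions remain open. Corollary 2 leaves two possible values when $m$ is a power of two. In particular, we do not know whether plain tell-tales characterize $MON_2$. The same question is open for $MON^{\&}$ and, in view of Theorem 5, for rearrangement-independent monotonic learning. Finally, for $MON^d$ without a bound on the mind changes we have proved only the lower bound. We do not know whether any format suffices for that type.
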